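# A sharp residual barrier for Gauss-Newton-type methods for bilevel programs with convex objectives and linear constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how small a residual can be guaranteed for the overdetermined optimality system $\Upsilon^\lambda(z)=0$ used by Gauss-Newton-type methods in bilevel optimization, where $\lambda$ is the penalty parameter. We assume convex objectives, lower-level constraints that describe a polytope, and no coupling upper-level constraints. Let $\Delta$ be the range of the upper-level objective on the polytope. One convex and one linear program extend *every* admissible upper-level decision to a point with nonnegative multipliers and $\|\Upsilon^\lambda\|^2\le(6-4\sqrt2)\Delta/\lambda$. Guaranteeing any smaller constant with nonnegative multipliers is NP-hard. This holds even if the penalty is exact and a global solution gives a zero satisfying all the assumptions of the local convergence theory. For multipliers of arbitrary sign and $\lambda\ge1$, we find the exact level that is always attainable and below which the problem is NP-hard. It differs from the bound above by a factor $1+O(\lambda^{-2})$. We also show that the known nonsingularity condition for the smoothed system reduces to $\lambda<1$ at its zeros, and that it cannot be relaxed to allow any $\lambda>1$.

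## 1. Introduction

We consider the optimistic bilevel program
$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\quad y\in S(x):=\arg\min_y\{f(x,y):\ g(x,y)\le0\},\tag{1.1}$$
where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $G$ and $g$ have $q$ and $p$ components. Let $\varphi(x)$ be the lower-level optimal value. Under partial calmness [18], a local solution of (1.1) also solves locally, for some $\lambda>0$, the penalized problem
$$\min_{x,y}\ F(x,y)+\lambda\,(f(x,y)-\varphi(x))\quad\text{s.t.}\quad G(x,y)\le0,\quad g(x,y)\le0.\tag{1.2}$$

Fliege, Tin and Zemkoho [7] wrote optimality conditions for (1.2) as a system $\Upsilon^\lambda(z)=0$ with $m$ more equations than unknowns. They minimized $\Phi^\lambda:=\|\Upsilon^\lambda\|^2$ by the Gauss-Newton method, analysed its local convergence, and reported good results on 124 test problems. Tin and Zemkoho [17] applied a Levenberg-Marquardt method to the same system and studied the choice of $\lambda$ experimentally. Jolaoso, Mehlitz and Zemkoho [12] developed globalized nonsmooth variants, in which $\lambda$ may also be a variable. The fast convergence in these papers requires iterates near a zero. We ask what residual an efficient method can guarantee when a well-behaved zero exists but no nearby point is known.

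It is NP-hard to solve linear bilevel programs globally [8, 11], even with one upper-level variable [16]; see [14] for the complexity of local solutions. These results give no quantitative bound for $\Phi^\lambda$, because the multipliers can make $\Phi^\lambda$ small far from any solution. Related weaknesses of approximate stationarity have been studied for complementarity constraints [1] and for gap function reformulations [3]. We know of no earlier lower bound for the least-squares problem of [7].

We work with convex objectives, a lower-level constraint polytope, and upper-level constraints on $x$ alone. Let $\Delta$ be the range of $F$ on the polytope, and put
$$c_0:=(2-\sqrt2)^2=6-4\sqrt2\approx0.343 .$$
In Section 3 we reach $\Phi^\lambda\le c_0\Delta/\lambda$ at an arbitrary admissible $x$, with nonnegative multipliers, by convex programming. We also define a constant $c_*(\lambda)$ with
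$$\frac{c_0\lambda}{\lambda^2+c_0}\le c_*(\lambda)\le\frac{c_0}{\lambda}.\tag{1.3}$$
For $\lambda\ge1$, every admissible $x$ extends to a point with $\Phi^\lambda\le c_*(\lambda)\Delta$.

Section 4 contains the matching lower bounds. It is NP-hard to guarantee any constant below $c_*(\lambda)$, or any constant below $c_0/\lambda$ with nonnegative multipliers. This remains true when a global solution satisfies every assumption of [7, Theorem 3.3]. Thus, in the worst case and unless P = NP, no efficient method improves on a residual that is available *without optimizing over $x$ at all*. This is an analogue of approximation resistance for constraint satisfaction problems [10]. As $\lambda\to\infty$, the constant $c_0$ is sharp even for linear lower-level problems. A further lower bound covers methods that choose $\lambda$ themselves.

Section 5 treats the smoothed system and shows that the restriction on $\lambda$ in [7, Theorem 4.3] is optimal up to its endpoint.

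## 2. Optimality conditions and merit function

Let $\phi(a,b):=\sqrt{a^2+b^2}-a-b$ be the Fischer-Burmeister function [5], applied componentwise to vectors. With $z=(x,y,u,v,w)$, the system of [7] is
$$\Upsilon^\lambda(z):=\begin{pmatrix}\nabla F+\nabla g^T(u-\lambda w)+\nabla G^Tv\\ \nabla_yf+\nabla_yg^Tw\\ \phi(u,-g)\\ \phi(v,-G)\\ \phi(w,-g)\end{pmatrix}=0.\tag{2.1}$$
All functions are evaluated at $(x,y)$, and $\nabla$ refers to both variables. We call the first two blocks the *upper* and *lower gradient rows*, and we write $t:=-g(x,y)$ for the slacks.

**Assumption 2.1.** The functions $F$ and $f$ are continuously differentiable, $F$ is convex, and $f$ is convex in $y$. The function $G$ depends only on $x$. Moreover, $g(x,y)=Ax+By-b$, and $P:=\{(x,y):g(x,y)\le0\}$ is nonempty and bounded.

Under this assumption we put $\Delta:=\max_PF-\min_PF$ and $Y(x):=\{y:(x,y)\in P\}$. A decision $x$ is *admissible* if $G(x)\le0$ and $Y(x)\ne\emptyset$. The next definition describes the most favourable situation for the Gauss-Newton method.

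**Definition 2.2.** An instance with smooth objectives and affine $g,G$ is *$\lambda_0$-regular* if it has a global solution $(\bar x,\bar y)$ that, for every $\lambda\ge\lambda_0$, globally solves (1.2) and extends to a zero $\bar z$ of $\Upsilon^\lambda$ with these properties:

- all multipliers of active constraints are positive;
- the active gradients $\nabla_yg_j$ are linearly independent;
- the active gradients $\nabla g_j,\nabla G_i$ are linearly independent;
- $\nabla^2F(\bar x,\bar y)$ is positive definite.

For affine constraints, these four properties are the assumptions of [7, Theorem 3.3]. They give $\nabla\Upsilon^\lambda(\bar z)$ full column rank, so the Gauss-Newton method converges quadratically near $\bar z$.

We will use the following elementary properties of $\phi$.

**Lemma 2.3.**

1. $\phi(a,b)\ge\max\{-a,-b\}$.
2. $\phi$ is convex and positively homogeneous. It is nonincreasing and 2-Lipschitz in each argument.
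3. If $a,b\ge0$, then $0\le-\phi(a,b)\le\min\{a,b,\sqrt{c_0ab}\}$. Also, $-\phi(a,b)\to b$ as $a\to\infty$.
4. If $b>0$ and $|\phi(a,b)|\le b/2$, then $|a|\le2|\phi(a,b)|$.

*Proof.* Parts 1 and 2 follow from the definition. For part 3, away from the origin we have
$$-\phi(a,b)=\frac{2ab}{a+b+\sqrt{a^2+b^2}},$$
and the denominator is at least $2\max\{a,b\}$ and at least $(2+\sqrt2)\sqrt{ab}$.

Part 4 follows from part 1 if $a\le0$. If $a>0$, then $a\le b$, because $-\phi(b,b)=(2-\sqrt2)b>b/2$. Concavity of $-\phi(\cdot,b)$ now gives $-\phi(a,b)\ge(2-\sqrt2)a\ge a/2$. ∎

## 3. Residuals attainable at every upper-level decision

Let Assumption 2.1 hold. For $(x,y)\in P$, consider the linear program
$$\min_s\ b^Ts\quad\text{s.t.}\quad\nabla g^Ts=\nabla F(x,y),\quad s\ge0.\tag{3.1}$$
It is dual to maximizing $\nabla F(x,y)^T\xi$ over $\xi\in P$, so it is solvable. By strong duality and convexity of $F$, each solution satisfies
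$$s^Tt=\max_{\xi\in P}\nabla F(x,y)^T\big(\xi-(x,y)\big)\le\max_PF-F(x,y)\le\Delta.\tag{3.2}$$

**Theorem 3.1.** *Let Assumption 2.1 hold, let $\lambda>0$, and let $x$ be admissible. Let $y$ minimize $F(x,\cdot)+\lambda f(x,\cdot)$ on $Y(x)$, with Lagrange multiplier $u$. For any $s$ feasible in (3.1), put $v:=0$ and $w:=(u+s)/\lambda$. Then $u,v,w\ge0$ and*
$$\Phi^\lambda(z)\le\min\Big\{\frac{c_0\,s^Tt}{\lambda},\ \frac{\|s\|^2}{\lambda^2}\Big\}.$$
*In particular, $\Phi^\lambda(z)\le c_0\Delta/\lambda$ if $s$ solves (3.1).*

*Proof.* The upper gradient rows equal $\nabla F-\nabla g^Ts=0$. Since $B^Ts=\nabla_yF$, the lower gradient rows equal $\lambda^{-1}(\lambda\nabla_yf+\nabla_yF+B^Tu)=0$. The blocks $\phi(u,t)$ and $\phi(0,-G)$ also vanish.

It remains to bound $\phi(w,t)$. If $t_j=0$, then $\phi(w_j,t_j)=0$. If $t_j>0$, then $u_j=0$ and $w_j=s_j/\lambda$. Lemma 2.3(3) and (3.2) finish the proof. ∎

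For rational quadratic objectives and rational $A,B,b,x,\lambda$, this point can be computed in polynomial time.

**Example 3.2.** Take the program of [7, Example 3.4], with $0\le x\le8$ and
$$F=(x-3)^2+(y-2)^2,\quad f=(y-5)^2,\quad g=(-2x+y-1,\ x-2y-2,\ x+2y-14)^T.$$
Its optimal value is $5$. For $x=6$ and $\lambda\ge2$, Theorem 3.1 gives
$$y=4,\qquad u=(0,0,\lambda-2),\qquad w=(0,\,2/\lambda,\,1+2/\lambda).$$
The only nonzero residual is $\phi(2/\lambda,4)$, so $\|\Upsilon^\lambda(z)\|<2/\lambda$. For $\lambda\ge2\cdot10^5$, this point passes the stopping test $\|\Upsilon^\lambda\|<10^{-5}$. It has objective value $13$ and is not a local solution.

Negative multipliers allow a slightly smaller residual. For scalars $s,t\ge0$, define
$$\psi_\lambda(s,t):=\min_{\omega\in\mathbb R}\big[\phi(\lambda\omega-s,t)^2+\phi(\omega,t)^2\big],\qquad c_*(\lambda):=\sup_{s>0}\frac{\psi_\lambda(s,1)}{s}.\tag{3.3}$$
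The function $\phi(\cdot,t)^2$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. Hence the minimum is attained in $[0,s/\lambda]$, and $\psi_\lambda$ is continuous.

Taking $\omega=s/\lambda$ gives the upper bound in (1.3). The lower bound follows from Lemma 2.3(1) and concavity of $-\phi(\cdot,1)$, which give
$$\psi_\lambda(\lambda,1)\ge\min_{0\le\omega\le1}\big[\lambda^2(1-\omega)^2+c_0\omega^2\big]=\frac{c_0\lambda^2}{\lambda^2+c_0}.$$
Using $\lambda\omega$ as the variable in (3.3) shows that $c_*$ is nonincreasing. In particular, $c_*(\lambda)\ge c_*(1)>1/4$ for $\lambda\le1$.

**Theorem 3.3.** *Let Assumption 2.1 hold and let $x$ be admissible. If $\lambda\ge1$, then $x$ extends to a point $z$ with $\Phi^\lambda(z)\le c_*(\lambda)\Delta$. For every $\lambda>0$, it extends to a point with $\Phi^\lambda(z)\le3\Delta$.*

*Proof.* Suppose that $\omega:\mathbb R_+^2\to\mathbb R_+$ is continuous, that $\omega(s,0)=s/\lambda$, and that
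$$\phi(\lambda\omega(s,t)-s,t)^2+\phi(\omega(s,t),t)^2\le C\,st.\tag{3.4}$$
We first construct $z$ with $\Phi^\lambda(z)\le C\Delta$.

The solution set of a linear program, where nonempty, is a Lipschitz function of the right-hand side in the Hausdorff metric [13]. Hence the least-norm solution $s(y)$ of (3.1) is continuous on $Y(x)$. So are
$$\omega_j(y):=\omega\big(s_j(y),-g_j(x,y)\big)\quad\text{and}\quad T(y):=\nabla_yf(x,y)+B^T\big(\omega_j(y)\big)_{j=1}^p .$$
A variational inequality with a continuous map on a nonempty compact convex set has a solution [9]. Thus there are $y\in Y(x)$ and $\pi\ge0$ with $T(y)+B^T\pi=0$ and $\pi^Tt=0$.

Put $w_j:=\omega_j(y)+\pi_j$, $u:=\lambda w-s(y)$ and $v:=0$. Both gradient blocks and $\phi(v,-G)$ vanish. If $t_j=0$, then $w_j\ge0$ and $u_j=\lambda\pi_j\ge0$, so constraint $j$ contributes nothing. If $t_j>0$, then $\pi_j=0$, and it contributes at most $Cs_jt_j$. By (3.2), $\Phi^\lambda(z)\le C\Delta$.

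Now let $\lambda\ge1$. For $t>0$, we have
$$\tfrac12\,\partial_a^2\big[\phi(a,t)^2\big]=(\partial_a\phi)^2+\phi(a,t)\,\frac{t^2}{(a^2+t^2)^{3/2}}.$$
For $a\le0$ this is at least $1$. For $a\ge0$ it is at least $-at/(a^2+t^2)\ge-1/2$. The objective in (3.3) is therefore strictly convex on $[0,s/\lambda]$. For $t=0$ it equals $4(s-\lambda\omega)^2$ on this interval. Its minimizer $\omega(s,t)$ over $[0,s/\lambda]$ is thus unique and hence continuous, with $\omega(s,0)=s/\lambda$. By homogeneity, (3.4) holds with $C=c_*(\lambda)$.

For arbitrary $\lambda$, put $\nu:=\min\{s,t\}$ and $\omega(s,t):=(s-\nu)/\lambda$. Then $0\le\phi(-\nu,t)\le\phi(-\nu,\nu)=\sqrt2\,\nu$ and $|\phi(\omega,t)|\le\nu$. So (3.4) holds with $C=3$. ∎

## 4. Hardness of smaller residuals

We first show that the least residual of a one-dimensional program becomes a computational barrier for regular programs of large dimension. We then choose one-dimensional programs that match the bounds of Section 3.

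### 4.1. From one-dimensional programs to hard instances

A *core* is a program (1.1) with no variable $x$, a scalar variable $y$, upper objective $h(y)$, lower objective $\ell(y)$, and lower-level constraints
$$t_1:=a_1(\beta-y)\ge0,\qquad t_2:=a_2(y-\alpha)\ge0.$$
Here $a_1,a_2>0$ and $\alpha<\beta$ are rational. The functions $h,\ell\in C^\infty(\mathbb R)$ are convex, $h''>0$, and $\ell$ has a unique minimizer $y^*$ on $[\alpha,\beta]$. A core also comes with a rational point $\hat y\in(\alpha,\beta)$ at which $h'(\hat y)>0>\ell'(\hat y)$. Put
$$\hat\lambda:=-\frac{h'(\hat y)}{\ell'(\hat y)},\qquad\ell_0:=\ell(\hat y)-\ell(y^*)>0,\qquad\Delta_0:=\max_{[\alpha,\beta]}h-\min_{[\alpha,\beta]}h.$$
The merit function of the core is
$$\begin{aligned}\Phi_0^\lambda={}&\big(h'(y)+a_1(u_1-\lambda w_1)-a_2(u_2-\lambda w_2)\big)^2+\big(\ell'(y)+a_1w_1-a_2w_2\big)^2\\&+\sum_{i=1}^2\big(\phi(u_i,t_i)^2+\phi(w_i,t_i)^2\big).\end{aligned}$$
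Let $\rho(\lambda)$ be its infimum, and let $\rho_+(\lambda)$ be its infimum subject to $u,w\ge0$. Take $y=y^*$, its lower-level multiplier $w$, and $u=\lambda w$. This shows that, for all $\lambda>0$,
$$\rho(\lambda)\le\rho_+(\lambda)\le R^2,\qquad R:=h'(y^*)>0.$$

A *$(k,D)$-system* consists of $n$ variables with values in $\{\pm1\}$ and $m$ clauses. Clause $j$ has a set $I_j$ of $k$ variables and a set $\Sigma_j\subseteq\{\pm1\}^{I_j}$ of accepted assignments. Every variable occurs in at least one and at most $D$ clauses, so $n\le km$. We use the following form of the PCP theorem.

**Theorem 4.1** ([2, 4, 15]). *For every $\varepsilon>0$ there are $k,D$ such that it is NP-hard to distinguish satisfiable $(k,D)$-systems from those in which every assignment satisfies at most $\varepsilon m$ clauses.*

To obtain this form, apply $r$-fold parallel repetition [15] to the clause-variable game for formulas with five occurrences of each variable [4], and write the answers in binary. Then $k=4r$ and $D=5^r$.

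Fix a core and $\varepsilon\in(0,1/4)$, and take $k,D$ from Theorem 4.1. Choose positive rationals $\delta,K,\eta$, in this order, so that
$$2^{2+k/2}\delta\le\varepsilon a_1,\tag{4.1}$$
$$K\ge4R+2\delta(\beta-\alpha+R/a_1),\qquad\varepsilon K^2\ge4Dk^2R^2,\tag{4.2}$$
$$2k\eta K^2\le\varepsilon\Delta_0,\qquad k\eta K^2\le\hat\lambda\ell_0,\qquad\eta K\delta<h'(\hat y).\tag{4.3}$$
To a $(k,D)$-system we associate the bilevel program with objectives
$$F(x,y):=\frac\eta2\|x\|^2+\sum_{j=1}^mh(y_j),\qquad f(x,y):=\sum_{j=1}^m\ell(y_j).\tag{4.4}$$
Its upper-level constraints are $\pm x_i-K\le0$. Its lower-level constraints are the bounds
$$\pm x_i-2K\le0,\qquad a_1(y_j-\beta)\le0,\qquad a_2(\alpha-y_j)\le0,$$
together with the *clause constraints*
$$\delta(y_j-\hat y)-\sum_{i\in I_j}(K-\sigma_ix_i)\le0,\qquad\sigma\in\Sigma_j,\quad j=1,\dots,m.\tag{4.5}$$
The functions $h,\ell$ and all constants are independent of the system, so the construction takes polynomial time. The lower level is fully convex and Assumption 2.1 holds. By (4.3),
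$$\Delta\le m\Delta_0+2\eta K^2n\le(1+\varepsilon)m\Delta_0.\tag{4.6}$$

**Lemma 4.2.** *If the system is satisfiable, the program is $\lambda_0$-regular for every $\lambda_0>\hat\lambda$. For each fixed $\lambda>\hat\lambda$, the smallest singular value of $\nabla\Upsilon^\lambda(\bar z)$ has a positive lower bound independent of the system.*

*Proof.* Let $\chi$ be a satisfying assignment. Put $\bar x:=K\chi$ and $\bar y_j:=\hat y$ for all $j$.

*Optimality.* For $x\in[-K,K]^n$, the lower-level solution is
$$y_j(x)=\min\{y^*,\ \hat y+e_j/\delta\},\qquad e_j:=\min_{\sigma\in\Sigma_j}\sum_{i\in I_j}(K-\sigma_ix_i)\ge\sum_{i\in I_j}(K-|x_i|).$$
In particular, $\bar y\in S(\bar x)$. The function $e\mapsto\ell(\hat y)-\ell(\min\{y^*,\hat y+e/\delta\})$ is concave and nondecreasing. It vanishes at $0$, and by (4.2) it equals $\ell_0$ at $kK$. Therefore
$$\ell(\hat y)-\ell(y_j(x))\ge\frac{\ell_0}{kK}\sum_{i\in I_j}(K-|x_i|).$$
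The convex function $h+\hat\lambda\ell$ is minimized at $\hat y$. So, for $\lambda\ge\hat\lambda$ and every feasible point of (1.2),
$$\begin{aligned}F+\lambda(f-\varphi)&\ge F+\hat\lambda(f-\varphi)\\&\ge mh(\hat y)+\frac\eta2\|x\|^2+\hat\lambda\sum_j\big(\ell(\hat y)-\ell(y_j(x))\big)\\&\ge mh(\hat y)+\eta\sum_i\Big(\frac{x_i^2}2+K(K-|x_i|)\Big)\\&\ge mh(\hat y)+\frac\eta2nK^2=F(\bar x,\bar y).\end{aligned}$$
The third inequality uses (4.3). Hence $(\bar x,\bar y)$ globally solves (1.2) and (1.1).

*Multipliers.* The active constraints are $\chi_ix_i-K\le0$ for each $i$, and (4.5) with $\sigma=\chi|_{I_j}$ for each $j$. Their gradients form a triangular matrix with diagonal entries $\pm1$ and $\delta$. This gives both independence conditions.

Let $d_i\ge1$ be the number of clauses containing variable $i$. On the active constraints put
$$w_j=-\frac{\ell'(\hat y)}\delta,\qquad u_j=(\lambda-\hat\lambda)w_j,\qquad v_i=\frac{d_ih'(\hat y)}\delta-\eta K,$$
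and set all other multipliers to zero. Since $u_j-\lambda w_j=-h'(\hat y)/\delta$, all rows of (2.1) vanish. These multipliers are positive for $\lambda>\hat\lambda$, by (4.3). Also, $\nabla^2F$ is positive definite.

*Conditioning.* Consider the equation $\nabla\Upsilon^\lambda(\bar z)d=r$. The complementarity rows of the inactive constraints determine the components of $d$ for their multipliers. Those of the active constraints determine $d_x$ and then $d_y$. The lower gradient rows, the upper $y$-rows and the upper $x$-rows then determine the active parts of $d_w$, $d_u$ and $d_v$, in this order.

Each of these six steps applies a matrix with bounded entries and boundedly many nonzeros in each row and column. Thus $\|d\|\le C\|r\|$, with $C$ independent of the system. ∎

**Lemma 4.3.** *Suppose that every assignment satisfies at most $\varepsilon m$ clauses. Then, for all $\lambda>0$ and all $z$,*
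$$\Phi^\lambda(z)\ge(1-4\varepsilon)\,m\,\rho(\lambda).$$
*If $u,w\ge0$, the same bound holds with $\rho_+(\lambda)$.*

*Proof.* We may assume that $\Phi^\lambda(z)\le mR^2$. Call $i$ *bad* if $|x_i|>K+K/(2k)$. By Lemma 2.3(1), each bad index gives an entry of $\phi(v,-G)$ larger than $K/(2k)$. So there are at most $4k^2R^2m/K^2$ bad indices, and by (4.2) they occur in at most $\varepsilon m$ clauses.

Choose $\chi\in\{\pm1\}^n$ with $\chi_ix_i\ge0$ for all $i$. At least $(1-2\varepsilon)m$ clauses are violated by $\chi$ and contain no bad index. Fix such a clause $j$.

Let $\Phi_j$ be the sum of the squares of the rows belonging to $y_j$. These are its two gradient rows and the complementarity rows of its bounds and clause constraints. Different clauses have disjoint sets of rows. We claim that
$$\Phi_j\ge(1+\varepsilon)^{-2}\rho(\lambda).\tag{4.7}$$

We may assume that $\Phi_j\le R^2$. Lemma 2.3(1) then gives $y_j\le\beta+R/a_1$. Each $\sigma\in\Sigma_j$ differs from $\chi$ at some $i\in I_j$, and there $\sigma_ix_i\le0$. By (4.2), the slack of the corresponding constraint (4.5) satisfies
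$$t_\sigma\ge K-(k-1)\frac K{2k}-\delta\Big(\beta-\alpha+\frac R{a_1}\Big)\ge2R.$$
By Lemma 2.3(4), its multipliers satisfy $|u_\sigma|\le2|\phi(u_\sigma,t_\sigma)|$ and $|w_\sigma|\le2|\phi(w_\sigma,t_\sigma)|$.

Let $u_1,u_2,w_1,w_2$ be the multipliers of the bounds on $y_j$. Define
$$\tilde u_1:=u_1+\frac\delta{a_1}\sum_\sigma u_\sigma,\qquad\tilde w_1:=w_1+\frac\delta{a_1}\sum_\sigma w_\sigma.$$
At $(y_j,\tilde u_1,u_2,\tilde w_1,w_2)$, the gradient rows of the core equal the gradient rows of $y_j$ exactly, for every $\lambda$. Among the complementarity rows of the bounds, only the two for the upper bound change. By Lemma 2.3(2), the Cauchy-Schwarz inequality and (4.1), the change has norm at most
$$\frac{2\delta}{a_1}\,2^{k/2}\Big(\sum_\sigma(u_\sigma^2+w_\sigma^2)\Big)^{1/2}\le\varepsilon\sqrt{\Phi_j}.$$
Thus $\sqrt{\rho(\lambda)}\le(1+\varepsilon)\sqrt{\Phi_j}$, which is (4.7).

If $u,w\ge0$, the new multipliers are nonnegative, and the same argument applies to $\rho_+$. Finally, sum (4.7) over the selected clauses and use $(1-2\varepsilon)(1+\varepsilon)^{-2}\ge1-4\varepsilon$. ∎

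### 4.2. Fixed penalty parameter

We can now state the main result. All its instances have the form (4.4)–(4.5), with fixed explicit functions $h$ and $\ell$.

**Theorem 4.4.** *Fix rationals $\lambda\ge\lambda_0>0$ and a constant $c>0$. Among instances satisfying Assumption 2.1, it is NP-hard to distinguish the $\lambda_0$-regular ones from those with $\Phi^\lambda(z)>c\Delta$ for all $z$, in each of the following cases:*

- *(a) $c<c_*(\lambda)$;*
- *(b) $c<c_0/\lambda$, and $z$ is restricted by $u,v,w\ge0$;*
- *(c) $c<c_0/(\lambda+1)$, and $f$ is required to be linear;*
- *(d) $c<3/(32(\lambda+1))$, and $f$ is required to be linear and $F$ quadratic.*

*In each case, unless P = NP, no polynomial-time algorithm returns a rational point $z$ with $\Phi^\lambda(z)\le c\Delta$ on every $\lambda_0$-regular instance, subject to the restrictions of that case.*

*Proof.* It suffices to find a core with $\hat\lambda<\lambda_0$ and $\rho(\lambda)>c\Delta_0$, where $\rho_+$ replaces $\rho$ in case (b). Indeed, we can then choose $\varepsilon$ with
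$$(1-4\varepsilon)\rho(\lambda)>c(1+\varepsilon)\Delta_0,\tag{4.8}$$
and apply Theorem 4.1, Lemmas 4.2 and 4.3, and (4.6). The two sides of (4.8) are fixed constants, and $\Phi^\lambda/m$ can be evaluated at a rational point to constant accuracy in polynomial time. So the statement about algorithms also follows.

**A common construction for (a)–(c).** Fix a rational $s>0$, and let the integer $N$ tend to infinity. Put
$$H(\theta):=\tfrac12\big(\theta+\sqrt{\theta^2+N^{-4}}\big),\qquad h(y):=sH(Ny),$$
$$t_1:=1-Ny,\qquad t_2:=y+N,\qquad\hat y:=-1/N.$$
Then $H>0$, $0<H'<1$ and $H''>0$, so $\Delta_0\le sH(1)=s+o(1)$. Also $H'(-1)\to0$, while $H'(\theta)\to1$ uniformly for $\theta\ge1/(2N)$. The gradient rows are
$$sNH'(Ny)+N(u_1-\lambda w_1)-(u_2-\lambda w_2)\qquad\text{and}\qquad\ell'(y)+Nw_1-w_2.$$

Consider points with $\Phi_0^\lambda\le1$; the estimates below are uniform over the points considered. By Lemma 2.3(1), all multipliers are at least $-1$. If $y\ge0$, then $t_2\ge2$, and Lemma 2.3(4) gives $|u_2|,|w_2|\le2$. Dividing the upper gradient row by $N$, we obtain
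$$Ny\ge\frac1{2N}\quad\Longrightarrow\quad\lambda w_1-u_1=s+o(1).\tag{4.9}$$

**Cases (a) and (b).** Take $\ell(y):=\frac12N^4(y-N^{-2})^2$. Then $y^*=N^{-2}$ and $\hat\lambda\le s/N^2\to0$.

Put $\nu:=|\phi(s/\lambda,1)|<1$, and consider a point with $\Phi_0^\lambda\le\nu^2$. By Lemma 2.3(3), there is $W>0$, independent of $N$, with $|\phi(W,(1+\nu)/2)|>\nu$. By monotonicity, $w_1\le W$ whenever $t_1\ge(1+\nu)/2$. For large $N$, the lower gradient row now gives
$$0\le\ell'(y)\le N+3\ \text{ if }y\ge y^*,\qquad-NW-2\le\ell'(y)\le0\ \text{ if }y\le y^*.$$
Hence $Ny=1/N+O(N^{-2})$. It follows that $t_1=1+o(1)$, that $w_1\in[-1,W]$, and that (4.9) applies. Therefore
$$\Phi_0^\lambda\ge\phi(\lambda w_1-s,1)^2+\phi(w_1,1)^2-o(1)\ge\psi_\lambda(s,1)-o(1).$$
Since $\psi_\lambda(s,1)\le\nu^2$, we conclude that $\rho(\lambda)\ge\psi_\lambda(s,1)-o(1)$. For (a), choose a rational $s$ with $\psi_\lambda(s,1)>cs$, and then take $N$ large.

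For (b), take $s=\lambda$, so that $\nu^2=c_0$. If $u_1\ge0$, then (4.9) gives $w_1\ge1-o(1)$. Thus $\rho_+(\lambda)\ge c_0-o(1)$, while $\Delta_0\le\lambda+o(1)$.

**Case (c).** Take $s=\lambda+1$ and $\ell(y):=-Ny$. Then $\hat\lambda=sH'(-1)\to0$. At a point with $\Phi_0^\lambda\le1$, the lower gradient row gives $w_1\ge1-2/N$.

If $Ny\le1/N$, then $t_1\ge1-1/N$, and so $\Phi_0^\lambda\ge c_0(1-2/N)^2$. Otherwise $|w_2|\le2$, so $w_1=1+o(1)$, and (4.9) gives $u_1=-1+o(1)$. In that case $\Phi_0^\lambda\ge1-o(1)$ by Lemma 2.3(1). Thus $\rho(\lambda)\ge c_0-o(1)$, while $\Delta_0\le\lambda+1+o(1)$.

**Case (d).** Fix an integer $N\ge6(\lambda+1)$. With $\theta:=Ny$, take
$$h=\tfrac23(\lambda+1)\theta^2,\qquad\ell=-\tfrac43\theta,\qquad t_1=2-\theta,\qquad t_2=\theta.$$
Then $\Delta_0=\frac83(\lambda+1)$, and a small $\hat y>0$ gives $\hat\lambda<\lambda_0$.

Suppose that $\Phi_0^\lambda<1/4$. Then all multipliers exceed $-1/2$, and the gradient rows give
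$$\big|w_1-w_2-\tfrac43\big|<\tfrac1{2N},\qquad u_2-u_1>\tfrac43\big((\lambda+1)\theta-\lambda\big)-\tfrac1{12}.$$
If $\theta\le1$, then $t_1\ge1$ and $w_1>3/4$. If $\theta\ge1$, then $t_2\ge1$ and $u_2>3/4$. Since $\phi(3/4,1)=-1/2$, both cases contradict $\Phi_0^\lambda<1/4$. Hence $\rho(\lambda)\ge1/4>c\Delta_0$. ∎

Local solutions of these instances are easy to find. Near $x=0$ the constraints (4.5) are redundant, so $x=0$, $y_j=y^*$ is a strict local solution of (1.1). The square system of [6], which keeps a second copy of the lower-level variable, also has a zero at $x=0$. It is obtained by minimizing $h+\lambda\ell$ and $\ell$ on $[\alpha,\beta]$. The difficulty arises when the two copies are required to coincide, as in (2.1).

### 4.3. Variable penalty parameter

The instances of Theorem 4.4 depend on $\lambda$. Since Lemma 4.3 holds for all $\lambda$ at once, we can also treat methods that adjust $\lambda$.

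**Theorem 4.5.** *Fix $\lambda_0>0$. Among instances satisfying Assumption 2.1 with convex quadratic $F$ and $f$, it is NP-hard to distinguish the $\lambda_0$-regular ones from those with*
$$\Phi^\lambda(z)\ge\frac{m}{200(1+\lambda)^2}\qquad\text{for all }\lambda>0\text{ and all }z.$$
*In all instances of the reduction, every admissible $x$ extends, for every $\lambda>0$, to a point with $\Phi^\lambda(z)\le5m/\lambda^2$.*

*Proof.* Take $h=y^2/2$, $\ell=(y-1)^2/2$, $t_1=2-y$ and $t_2=y$. Choose $\hat y>0$ so small that $\hat\lambda<\lambda_0$.

Suppose that $r:=\sqrt{\Phi_0^\lambda}\le1/8$. If $y\ge1$, Lemma 2.3 gives $w_1\ge-r$ and $w_2\le2r$, so the lower gradient row gives $y-1\le4r$. Symmetrically, $1-y\le4r$ if $y\le1$. Hence $t_1,t_2\ge1/2$, and all multipliers have modulus at most $2r$. The upper gradient row then yields
$$\tfrac12\le y\le(5+4\lambda)r.$$
Thus $\rho(\lambda)\ge1/(100(1+\lambda)^2)$ for every $\lambda>0$. The first claim follows from Theorem 4.1 and Lemmas 4.2 and 4.3 with $\varepsilon=1/8$.

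For the second claim, apply Theorem 3.1 with $s$ supported on the bounds, with entries equal to the positive and negative parts of $\nabla F$. By (4.2) and (4.3), $\|s\|^2\le4m+\eta^2K^2n\le5m$. ∎

## 5. The smoothed system

For $\mu>0$, the smoothed system $\Upsilon^\lambda_\mu$ of [7] replaces $\phi(a,b)$ by $\sqrt{a^2+b^2+2\mu}-a-b$. This changes each complementarity row by at most $\sqrt{2\mu}$. Our instances have $O(m)$ such rows, and (4.8) is strict. Hence the lower bounds of Theorem 4.4 also hold for $\|\Upsilon^\lambda_\mu\|^2$, for all $\mu$ below a positive constant independent of the dimension.

We now turn to exact zeros, and no longer impose Assumption 2.1. At a zero with a positive definite Hessian of the upper-level Lagrangian, [7, Theorem 4.3] gives full column rank of $\nabla\Upsilon^\lambda_\mu$ provided that
$$\lambda<\frac{\kappa_j^\mu\tau_j^\mu}{\theta_j^\mu\gamma_j^\mu},\qquad j=1,\dots,p.\tag{5.1}$$
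Here $\tau_j^\mu,\gamma_j^\mu$ are the derivatives of the $j$-th smoothed $u$-row with respect to $g_j$ and $u_j$. The numbers $\theta_j^\mu,\kappa_j^\mu$ are the corresponding derivatives of the $w$-row.

The smoothed function vanishes exactly when $a,b>0$ and $ab=\mu$. At a zero we therefore have $u_j=w_j=\mu/t_j$, and (5.1) says precisely that $\lambda<1$. The next result shows that only the endpoint can be added.

**Theorem 5.1.** *Fix $\lambda,\mu>0$. Consider instances with twice continuously differentiable objectives, $\nabla^2F$ positive definite everywhere, and affine $g$ and $G$.*

1. *If $\lambda\le1$, then $\Upsilon_\mu^\lambda$ has at most one zero. When it exists, its location does not depend on $f$, and the Jacobian there has full column rank.*
2. *If $\lambda>1$, then for every $n$ there is an instance with convex quadratic objectives and a zero at which the kernel of the Jacobian has dimension at least $n$.*
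3. *If $\lambda>1$ and $\lambda,\mu$ are rational, deciding whether a zero exists is NP-hard, even for convex quadratic objectives.*

*Proof.* Use the complementarity rows to eliminate the multipliers. The upper gradient rows become the gradient of
$$F-(1-\lambda)\mu\sum_j\log(-g_j)-\mu\sum_i\log(-G_i)$$
on the open convex set $\{g<0,\ G<0\}$. For $\lambda\le1$, this function has a positive definite Hessian and does not involve $f$. So it has at most one critical point, which is independent of $f$.

The derivative of each complementarity row with respect to its own multiplier is nonzero. The same elimination therefore applies to the linearized system, and shows that its kernel is trivial. This proves part 1.

For $\lambda>1$, take $m=n$, no upper-level constraints, and
$$g=\begin{pmatrix}x+y-\mathbf 1\\-x-y-\mathbf 1\end{pmatrix},\qquad F=\frac{(\lambda-1)a}2\|x+y\|^2+\frac12\|y\|^2,\qquad f=\frac12\|y+(E-aI)x-e\|^2,$$
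where $a>0$, $E\in\mathbb R^{n\times n}$ and $e\in\mathbb R^n$. Put $\xi:=x+y\in(-1,1)^n$ and $\pi_i(\xi):=2\mu\xi_i/(1-\xi_i^2)$. After the elimination, the gradient rows are
$$(\lambda-1)(a\xi-\pi(\xi)),\qquad(\lambda-1)(a\xi-\pi(\xi))+y,\qquad y+Ex-e-ax+\pi(\xi).$$
They vanish exactly when $y=0$, $ax=\pi(x)$ and $Ex=e$.

For part 2, take $a=2\mu$, $E=0$ and $e=0$. The conditions $y=0$ and $u_j=w_j=\mu/t_j$ define an $n$-dimensional manifold parametrized by $x$. Along it the residual is $O(\|x\|^3)$. Its tangent space at $x=0$ therefore lies in the kernel.

For part 3, take $a=8\mu/3$. Then $ax=\pi(x)$ means $x\in\{0,\pm\frac12\}^n$. An equation $x_i+x_{i'}=\frac12$ forces $x_i\in\{0,\frac12\}$. Hence $Ex=e$ can express any system of linear equations in binary variables, after padding $E$ with zero rows or columns. Feasibility of such systems is NP-hard. ∎

## 6. Final comments

Under Assumption 2.1, the local theory of [7] has no global counterpart beyond the bounds of Section 3, in the sense of Theorem 4.4. Exactness of the penalty, full convexity, and a Jacobian whose conditioning does not deteriorate with the dimension do not remove the barrier. In the other direction, a residual at the level of Theorem 3.1 does not by itself certify anything about $x$. Stopping tolerances should therefore decrease as $\lambda$ grows.

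These are worst-case statements, and they do not conflict with the experiments in [7, 12, 17]. The constants in the hard instances are large, and they depend on $\lambda$, $\lambda_0$ and the distance to the threshold. The sharp constants use a non-quadratic $F$; for linear-quadratic data we have shown sharpness only up to a constant factor.

Two questions remain open for multipliers of arbitrary sign. First, Theorem 3.3 is an existence result. For $\lambda\ge1$, we do not know whether the levels between $c_*(\lambda)\Delta$ and $c_0\Delta/\lambda$ can be reached efficiently; their ratio is at most $1+c_0/\lambda^2$. Second, for $\lambda<1$ we have located the best universally attainable constant only between $c_*(\lambda)>1/4$ and $\min\{3,c_0/\lambda\}$.
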